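# Approximation Orders of B-Spline Networks with Learned Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

Physics-informed deep B-spline networks represent a family of PDE solutions by predicting the control points of a tensor-product spline. With degree $d\ge2$ and a fixed geometry, their approximation order is $d+1$. We ask how far this order can be raised if the network also predicts a spline coordinate map of the same degree. For equally spaced simple knots and maps that preserve the faces of the domain, the gain is exactly one order. Every compact family of smooth solutions admits order $d+2$ after a fixed quadratic offset is added, and no control points do better unless the target's graph over an edge contains a polynomial arc. Without these two restrictions, the gain grows with the dimension $n$. For fixed $d$, the best order that tensor-product polynomial patches attain on some open set of smooth functions is $\log_{1+1/d}n+O(\log\log n)$, although a parameter count suggests an order linear in $n$. Overlapping patches attain the sharp leading constant, and $C^k$ splines with $k\le d-2$ attain an explicit smaller one. All results concern approximation rather than training.

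## 1 Introduction

Physics-informed learning fits a trial function to data and to the residual of a partial differential equation (PDE). In the physics-informed deep B-spline network (PI-BSNet) of Wang et al. (2026), a neural network maps the problem parameters to spline control points. Derivatives then have closed forms, and Dirichlet data can be assigned on the boundary. Wang et al. prove universal approximation for this architecture. Its rate, however, is limited by the basis: with degree $d$ and knot spacing $h$, the error for a smooth nonpolynomial solution is at best of order $h^{d+1}$.

The same work points to a way around this limit. Its Section 6 suggests coordinate transformations and adaptive knots, and its Appendix C.2 represents both the coordinates and the solution by splines. If the network predicts both, the trial functions no longer form a linear space, and the classical order barrier does not apply. Parametric curves are known to benefit from such freedom (de Boor et al., 1987). To our knowledge, the possible gain has not been determined for the knots of PI-BSNet, or for tensor products in high dimension.

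**Contribution.** We answer both questions. For equally spaced simple knots and face-preserving maps, a learned geometry gives **exactly one extra order**. The construction applies to smooth solution families with a quadratic offset and keeps polynomial boundary data exact. The matching barrier assumes only that the target's graph over one edge has no polynomial arc, and it allows singular maps. For arbitrary layouts of patches, we prove a **logarithmic law with a sharp leading constant**: at fixed degree, the best order on an open set of smooth functions is asymptotic to $\log_{1+1/d}n$. Splines with repeated knots also reach an order proportional to $\log n$, with maps that need not preserve faces.

## 2 Related Work

**Adaptive splines for PDEs.** Sande et al. (2020) give explicit error estimates for splines on a fixed geometry. Rios et al. (2024) optimize parametrizations with neural networks, and Caru et al. (2026) predict knot positions for parametric problems. These adaptive methods aim to recover the standard order for singular solutions or to reduce error constants. In comparison, we study orders above $d+1$.

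**Geometric interpolation.** The closest earlier work is on high-accuracy parametric interpolation. De Boor et al. (1987) obtained order six with planar cubics. Rababah (1993) and Höllig and Koch (1996) conjectured order $2d$ for planar curves. Mørken and Scherer (1997) developed a general framework, and Kozak (2020) confirmed the planar conjecture for convex data. Brysiewicz (2018) counts the complex polynomial curves that osculate a hypersurface, and Mørken (2005) treats quadratic surface patches. The idea of trading freedom of parametrization for accuracy comes from this literature. We show that uniform simple knots cut the order $2d$ to $d+2$, and we determine the growth of the order with the dimension.

**Proof techniques.** Bernoulli expansions of spline errors are classical. The maximal-rank argument in Lemma A.4 goes back to Flanders (1962). Our almost-everywhere argument follows the approach of prevalence (Hunt et al., 1992). Passing from an open set to all targets by an offset resembles an argument of Blekherman and Teitler (2015) for tensor ranks.

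## 3 Proposed Method

### 3.1 Problem Formulation

Let $\Omega=[0,1]^n$ be the space-time domain and let $\Omega'=[-1,2]^n$. We collect all problem parameters in $u$, and write $s_u$ for the solution after its box domain is mapped to $\Omega$. Throughout, $d\ge2$, and $Q_d$ denotes the polynomials of degree at most $d$ in each variable.

### 3.2 B-Splines with Learned Geometry

For $1/h\in\mathbb N$ and $0\le k\le d-1$, let $S_h^k$ be the $C^k$ tensor-product splines of degree $d$ on $\Omega$ with knot spacing $h$. The interior knots have multiplicity $d-k$.

The coefficient network outputs $n+1$ control point tensors. They define a coordinate map $\Phi\in(S_h^k)^n$ and a height $z\in S_h^k$. If $\Phi$ is injective and covers $\Omega$, the prediction is
$$\tilde s=z\circ\Phi^{-1}-q. \tag{1}$$
The *offset* $q$ is a smooth function independent of $u$ and $h$. PI-BSNet is the case $k=d-1$, $\Phi=\mathrm{id}$, $q=0$.

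We call $\Phi$ *face-preserving* if it maps $\Omega$ into $\Omega$ and each facet into itself. The boundary control points then determine the boundary values. Our lower bounds concern the error $z-s\circ\Phi$, which is defined even for noninjective $\Phi$. They apply to (1) with $s=s_u+q$.

### 3.3 Arbitrary Patch Layouts

A pair $(\Phi,z)\in Q_d^{n+1}$ is an *$\epsilon$-accurate patch* for $s$ if $\Phi(\Omega)\subset\Omega'$ and $|z-s\circ\Phi|\le\epsilon$ on $\Omega$. Let $N(s,\epsilon)$ be the least number of such patches whose images $\Phi(\Omega)$ cover $\Omega$. We say that $s$ *admits order $K$* if $N(s,\epsilon)=O(\epsilon^{-n/K})$.

Each cell of a spline is a patch, so a spline error $O(h^K)$ gives order $K$. Lower bounds on $N$ also cover free knots and hierarchical refinement.

## 4 Theoretical Analysis

We first treat the knots of PI-BSNet and then allow other layouts. Proofs are in Appendices A and B.

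### 4.1 Uniform Simple Knots

**Assumption 4.1.** The parameter set is compact, and the solutions extend to $\Omega'$ so that $u\mapsto s_u$ is continuous into $C^\infty(\Omega')$.

This is a smoothness condition only and does not restrict the type of the PDE. Section 5 gives examples.

**Theorem 4.2.** *Let Assumption 4.1 hold, and let $q=\Lambda|x|^2/2$ with $\Lambda$ sufficiently large. For all small $h$ there are $(\Phi,z)\in(S_h^{d-1})^{n+1}$, continuous in $u$, such that $\Phi$ is a face-preserving diffeomorphism of $\Omega$ and*
$$\|\tilde s-s_u\|_{W^{r,\infty}(\Omega)}\le Ch^{d+2-r},\qquad 0\le r\le d.$$
*The constant is independent of $u$ and $h$. On every facet where $s_u$ agrees with an element of $Q_d$, we have $\tilde s=s_u$.*

Since the control points are continuous in $u$, a coefficient network can reproduce them to any accuracy (Leshno et al., 1993). The next theorem shows that the exponent cannot be raised.

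**Theorem 4.3.** *Let $s$ be smooth and let $f(t)=s(t,0,\dots,0)$. Suppose no arc of the graph of $f$ over $[0,1]$ lies on a curve $(X(t),Z(t))$ with $X,Z$ polynomials of degree at most $d$. Then there is $c>0$ such that*
$$\sup_\Omega|z-s\circ\Phi|\ge ch^{d+2}$$
*for all small $h$ and all $(\Phi,z)\in(S_h^{d-1})^{n+1}$ with $\Phi$ face-preserving.*

The map $\Phi$ may fold or degenerate in any way. The hypothesis holds for every analytic $f$ that is not algebraic.

### 4.2 Repeated Knots and Arbitrary Patches

For $-1\le k\le d-2$, let $\rho_k>1$ be the solution of
$$\rho^{k+1}(\rho-1)=\frac1{d-k-1}. \tag{2}$$
The value $k=-1$ stands for patches with no matching conditions, and $\rho_{-1}=1+1/d$.

**Theorem 4.4.** *Let $-1\le k\le d-2$, and let $K\ge d+1$ be an integer with $n\ge3K\rho_k^K$. There is a nonempty open set $\mathcal O\subset C^\infty(\Omega')$ such that the following holds for every $s\in\mathcal O$.*

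1. *If $k=-1$, then $s$ admits order $K$.*
2. *If $k\ge0$, then for all small $h$ there is $(\Phi,z)\in(S_h^k)^{n+1}$ with $\Phi$ bi-Lipschitz, $\Omega\subset\Phi(\Omega)\subset\Omega'$, and*
$$\|z\circ\Phi^{-1}-s\|_{W^{r,\infty}(\Omega)}\le Ch^{K-r},\qquad 0\le r\le k+1.$$

*Under Assumption 4.1, a single smooth offset $q$ gives $s_u+q\in\mathcal O$ for all $u$. The constants are then uniform in $u$, and the control points in part 2 are continuous in $u$.*

Thus double knots already give unbounded order at a fixed degree as $n$ grows. The growth rate cannot be improved.

**Theorem 4.5.** *Let $1\le j<n$ be an integer, let $K=dj$, and suppose*
$$(1+1/d)^K>(n+1)(j+1)(K+j+1). \tag{3}$$
*Let $s$ be Lipschitz on $\Omega'$. For almost every harmonic polynomial $p$ of degree at most $K$, there is $c>0$ such that $N(s+p,\epsilon)\ge c\,\epsilon^{-n/K}$ for all small $\epsilon$.*

Adding $p$ changes only the boundary data of a Poisson problem. The obstruction therefore occurs within a finite-parameter elliptic family, whichever fixed offset is used.

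**Corollary 4.6.** *Let $K^*(n,d)$ be the supremum of the orders admitted by all functions in some nonempty open subset of $C^\infty(\Omega')$. For fixed $d$ and $n\to\infty$,*
$$K^*(n,d)=\frac{\ln n}{\ln(1+1/d)}+O(\ln\ln n).$$

A patch has $(n+1)(d+1)^n$ coefficients, while order $K$ imposes $\binom{K+n-1}{n}$ conditions. This count would allow $K$ proportional to $n$. The actual obstruction lies on slices of dimension proportional to $\ln n$.

## 5 Examples

The following examples are analytic consequences of the theorems. We report no numerical experiments.

### 5.1 Advection and Diffusion

The advection benchmark of Wang et al. has solutions $\sin(2\pi(x-ut)+\alpha)$ and satisfies Assumption 4.1. On the initial edge, the target with offset is $\sin(2\pi x+\alpha)+\Lambda x^2/2$, which is not algebraic. For quintic splines with uniform simple knots and face-preserving maps, the optimal order thus rises from six to exactly seven.

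The same holds for their diffusion family $\cos(\pi x)e^{-u\pi^2t}$. There Theorem 4.2 gives a PDE residual $O(h^5)$ in place of the standard $O(h^4)$. Their recovery probability benchmark is discontinuous and falls outside Assumption 4.1.

### 5.2 Leading Constants

The table lists the coefficient $1/\ln\rho_k$ of $\ln n$ in the order given by Theorem 4.4.

| Degree | $C^1$ splines | $C^0$ splines | Arbitrary patches (sharp) |
|---|---|---|---|
| 3 | 2.62 | 3.21 | 3.48 |
| 4 | 3.84 | 4.27 | 4.48 |
| 5 | 4.97 | 5.31 | 5.48 |

## 6 Discussions

**Scalability.** On suitable open sets, a learned geometry lowers the exponent of $1/\epsilon$ in the number of cells from $n/(d+1)$ to about $n/\log_{1+1/d}n$. No layout of degree-$d$ polynomial patches does asymptotically better on an open set, so the curse of dimensionality remains.

**Practical range.** Our constants depend on the dimension and on high derivatives of the target, and we have not estimated them. Theorem 4.4 also needs large $n$: for $C^1$ cubics and $K=6$, it requires $n\ge179$. Its maps do not preserve faces, so direct boundary assignment is lost. We do not claim that $\mathcal O$ is dense.

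**Open cases.** We have not determined the sharp constant for $C^k$ splines, or the best order for uniform simple knots when faces need not be preserved.

## 7 Conclusion

We studied how much a learned coordinate map can improve a B-spline network of fixed degree. With uniform simple knots and face-preserving maps, it gives one extra order after a quadratic offset, and no more for targets without polynomial edge arcs. With arbitrary patches, the best order on an open set grows like $\log_{1+1/d}n$. Whether physics-informed training finds these maps is left for future work.

## A Proof of Theorems

Write $F=O_*(h^\kappa)$ if $|\partial^\beta F|\le Ch^{\kappa-|\beta|}$ on every cell for all $|\beta|\le nd+1$. These bounds multiply, and a smooth function of an $O_*(1)$ function is $O_*(1)$.

The Bernoulli polynomials $B_b$ are monic and satisfy $B_b'=bB_{b-1}$. Moreover, $B_b^{(r)}(1)\ne B_b^{(r)}(0)$ exactly when $r=b-1$. Hence $B_b(\{\cdot\})$ is $C^{b-2}$ for $b\ge2$, where $\{\cdot\}$ is the fractional part.

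**Lemma A.1.** *There is a linear projector $\Pi:C(\Omega)\to S_h^k$, commuting with restriction to facets, with the following property. Let $K\ge d+1$. Let $F$ be continuous, $C^k$ in each variable, and $C^{nd+d+2}$ on each cell. If $\partial_i^{d+1}F=O_*(h^{K-d-1})$ for every $i$, then $\Pi F-F=O_*(h^K)$.*

*Proof.* See Section B.1.

If $\Phi$ is uniformly bi-Lipschitz, covers $\Omega$, and is bounded in $W^{k+1,\infty}$, the chain rule gives, for $r\le k+1$,
$$z-s\circ\Phi=O_*(h^K)\quad\Longrightarrow\quad\|z\circ\Phi^{-1}-s\|_{W^{r,\infty}(\Omega)}\le Ch^{K-r}. \tag{4}$$

### A.1 One Extra Order (Theorem 4.2)

We choose coordinates in which the leading spline error is tangent to the graph.

**Lemma A.2.** *Fix $m\ge d+1$. For $M$ large and $\sigma$ near $|x|^2/2$ in $C^M(\Omega')$, there is $\varphi\in C^m(\Omega;\mathbb R^n)$ with $\varphi_i=x_i$ when $x_i\in\{0,1\}$ and*
$$F_i(\sigma,\varphi):=\partial_i^{d+1}(\sigma\circ\varphi)-\nabla\sigma(\varphi)\cdot\partial_i^{d+1}\varphi=0,\qquad i=1,\dots,n.$$
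*It depends continuously on $\sigma$ and is the identity for $\sigma=|x|^2/2$. It is also the identity on each facet where $\sigma$ agrees with an element of $Q_d$.*

*Proof.* See Section B.2.

*Proof (Theorem 4.2).* Apply Lemma A.2 with $m=nd+2d+3$ and $\sigma=|x|^2/2+s_u/\Lambda$. For large $\Lambda$ we have $\|D\varphi-\mathrm{Id}\|\le1/4$ for all $u$.

Let $\psi=(B_{d+1}(\{\cdot\})-B_{d+1}(0))/(d+1)!$. This function is $C^{d-1}$, vanishes at integers, and has $\psi^{(d+1)}=1$ between them. For $F\in C^m(\Omega)$, put
$$\widehat F=F-h^{d+1}\sum_i\psi(x_i/h)\,\partial_i^{d+1}F.$$
The Leibniz rule gives $\partial_i^{d+1}\widehat F=O_*(h)$, so $\Pi\widehat F-\widehat F=O_*(h^{d+2})$ by Lemma A.1. Taylor's formula gives
$$\sigma(\widehat\varphi)-\widehat{\sigma\circ\varphi}=h^{d+1}\sum_i\psi(x_i/h)F_i(\sigma,\varphi)+O_*(h^{2d+2})=O_*(h^{2d+2}).$$
Set $\Phi=\Pi\widehat\varphi$ and $z=\Lambda\,\Pi\,\widehat{\sigma\circ\varphi}$. Then $z-(s_u+q)\circ\Phi=O_*(h^{d+2})$.

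The map $F\mapsto\Pi\widehat F$ commutes with restriction to facets and fixes $Q_d$. This proves the claim about boundary data and shows that $\Phi_i=x_i$ when $x_i\in\{0,1\}$.

Since $\Phi-\varphi=O_*(h^{d+1})$, the map $\Phi$ is bounded in $W^{d,\infty}$, and $\|D\Phi-\mathrm{Id}\|\le1/2$ for small $h$. Hence $\Phi$ is bi-Lipschitz. Each $\Phi_i$ increases in $x_i$, so $\Phi(\Omega)\subset\Omega$, and the Poincaré–Miranda theorem gives equality. Now apply (4). All steps are uniform and continuous in $u$. ∎

### A.2 The Order Barrier (Theorem 4.3)

Extend $f$ from $[0,1]$ to a smooth function with compact support.

**Lemma A.3.** *There are a nondegenerate compact interval $J\subset(0,1)$ on which $f''\ne0$, and $c>0$, with the following property. If $X=x_0+\sum_{i=1}^db_it^i$ with $x_0\in J$, and $\deg Z\le d$, then*
$$\max_{[0,1]}|Z-f(X)|\ge c\min\{1,\tau\}^{2d},\qquad\tau=\max_i|b_i|^{1/i}.$$

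*Proof.* See Section B.3.

*Proof (Theorem 4.3).* Restrict to the first coordinate edge and rescale to unit knot spacing. This gives $C^{d-1}$ splines $x,z$ on an interval of length $1/h$, where $x$ starts at $0$ and ends at $1$. Suppose that $\epsilon=\sup|z-f(x)|=o(h^{d+2})$ along a sequence $h\to0$. We show that one polynomial piece then follows the graph too well for too long.

*Choice of a piece.* The function $x$ crosses the middle third of $J$. So at some point that is not a knot, $x$ lies in that third and $H:=x'\ge|J|h/4$. Move this point to $t=0$, and let $(X,Z)$ be the polynomial piece there. Then $b_1=H$ and $\epsilon=o(H^{d+2})$.

The piece agrees with the spline on $[0,1/2]$ or on $[-1/2,0]$, so Lemma A.3 gives $\tau^{2d}\le C\epsilon$. Hence $H\to0$ and $\tau^2=o(H)$. In particular, $b_i=o(H)$ for $i\ge2$.

Let $R$ be the largest number such that
$$HR\le\kappa,\qquad |b_i|R^{i-1}\le\kappa H\quad(2\le i\le d).$$
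Here $\kappa\le|J|/24$ is a positive constant small enough that $|X'-H|\le H/4$ on $[-2R,2R]$. We have $R\to\infty$. One constraint is tight, so $\tau R\ge\sqrt{\kappa HR}$. Lemma A.3 applied to $X(Rt)$ gives
$$\max_{[0,R]}|Z-f(X)|\ge c(HR)^d. \tag{5}$$

*Jumps at the knots.* Put $\eta=\epsilon+H^{d+3}=o(H^{d+2})$. Let $t_1<t_2<\cdots$ be the points of the knot lattice in $(0,R]$. Across a knot $t_l$, the pieces of $x$ and $z$ change by $\lambda_l(t-t_l)^d$ and $\mu_l(t-t_l)^d$. We prove by induction that the spline continues past $t_l$ and that
$$|\lambda_l|\le C\eta/H,\qquad|\mu_l-\lambda_lf'(x(t_l))|\le C\eta. \tag{6}$$

Assume this for the earlier knots. On $[-2R,2R]$, the derivative of each piece of $x$ between $0$ and $t_l$ differs from $X'$ by at most $C\eta R^d/H=o(H)$. Thus $|x(t_l)-x(0)|\le2\kappa$. So $x(t_l)$ lies well inside $J$, and the spline continues.

Let $(x_\pm,z_\pm)$ be the two pieces at $t_l$. By Lemma A.3, the coefficients of $t^d$ in $x_\pm$ are $O(\sqrt\epsilon)=o(H)$. Hence $\lambda_l=o(H)$, and both $x_\pm'$ lie in $[H/2,2H]$ on $[t_l-1,t_l+1]$.

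Let $T$ be the Taylor polynomial of $f$ of degree $d+2$ at $x(t_l)$. The polynomial $z_--T(x_-)$ has bounded degree and is $O(\eta)$ on the left cell, so it is $O(\eta)$ on the right cell too. Therefore both $z_\pm-f(x_\pm)$ are $O(\eta)$ there. Subtracting them gives, for $t\in[t_l+\frac12,t_l+1]$,
$$|\mu_l-\lambda_lg(t)|\le C\eta,\qquad g(t)=\int_0^1f'\big((1-\theta)x_-(t)+\theta x_+(t)\big)\,d\theta.$$
Since $f''$ has one sign on $J$, we have $|g'|\ge cH$. Comparing the two endpoints gives the first bound in (6). The second follows from $|g-f'(x(t_l))|\le CH$. These constants depend only on $f$, $J$ and $d$, so the induction closes.

*Contradiction.* For $t\in[0,R]$, the mean value theorem gives $\xi$ between $x(t)$ and $X(t)$ with
$$Z-f(X)=z-f(x)-\sum_l\big(\mu_l-\lambda_lf'(\xi)\big)(t-t_l)_+^d.$$
As $|\xi-x(t_l)|\le CHR$, each coefficient is $O(\eta R)$ by (6). The right side is therefore $O(\eta R^{d+2})=o((HR)^{d+2})$. Since $HR\le1$, this contradicts (5). ∎

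### A.3 Logarithmic Order (Theorem 4.4)

Put $a=k+2$ and $\rho=\rho_k$. Then (2) reads $\sum_{b\ge a}\rho^{-b}=d-a+1$.

Call a nonempty set $I\subset\{1,\dots,n\}$ *active* if $a|I|<K$. Write $t_I$ for $t$ with the entries outside $I$ set to zero. Let $\mathcal R_I$ be the algebra of polynomials in $t_I$ modulo terms of degree at least $K-a|I|$. Let $V_I\subset\mathcal R_I$ be the image of $Q_{d-a}$. A vector $g$ of $n$ power series is *spanning* if
$$\sum_\nu g_\nu(t_I)V_I=\mathcal R_I\quad\text{for every active }I. \tag{7}$$
For each $I$, this says that some maximal minor of a matrix of Taylor coefficients is nonzero.

**Lemma A.4.** *If $n\ge3K\rho^K$, there is $(P^*,Z^*)\in Q_d^{n+1}$ with $P^*(0)=0$ and $DP^*(0)=\mathrm{Id}$ such that $(DP^*)^{-\top}\nabla Z^*$ is spanning.*

*Proof.* See Section B.4.

Let $s^*=Z^*\circ(P^*)^{-1}$ near $0$, so that this spanning vector is $\nabla s^*\circ P^*$. For small $\delta$, rescale the parameter cube $[-\delta,\delta]^n$ to $\Omega$ and the physical cube $[-3\delta/2,3\delta/2]^n$ to $\Omega'$. We may then assume that:

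- $s^*$ is smooth on $\Omega'$;
- $P^*$ is as close as we wish, in $C^1(\Omega)$, to $x\mapsto2x-\frac12(1,\dots,1)$;
- $t\mapsto\nabla s^*(P^*(x+t))$ is spanning for all $x\in\Omega$, with one fixed nonzero minor for each $I$.

We describe families of patches by formal series $p(x,t)=\sum_\beta p_\beta(x)t^\beta$ with coefficients smooth on $\Omega$. Write $p\equiv p'$ if the coefficients with $|\beta|<K$ agree. A multi-index is *free* if none of its entries lies in $\{1,\dots,a-1\}$. The series $p$ is *admissible* if the formal Taylor expansion $\check p(x,t):=p(x-t,t)$ contains only free indices.

Free indices are closed under addition. Thus admissible series are closed under sums, products and composition with smooth functions. They include $c(x+t)$ for every smooth $c$. Let $\mathcal A_d$ denote the admissible series of degree at most $d$ in each $t_i$.

**Lemma A.5.** *For some $M$, the following holds for all smooth $s$ in a $C^M$ ball about $s^*$.*

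1. *There is $(P^0,Z^0)\in\mathcal A_d^{n+1}$ with $P^0(x,0)=P^*(x)$ and $s(P^0)\equiv Z^0$. By shrinking the ball, its coefficients can be made uniformly as close as we wish to those of $(P^*,Z^*)(x+t)$.*
2. *For each admissible $e$, there is $(W,Y)\in\mathcal A_d^{n+1}$ with $\nabla s(P^0)\cdot W-Y\equiv e$.*

*The solutions depend continuously on $s$ and $e$ in $C^\infty$.*

*Proof.* See Section B.5.

For $a\ge2$, we turn an admissible series into a $C^k$ function by
$$[p](x)=\sum_{|\beta|<K}\check p_\beta(x)\,h^{|\beta|}\prod_iB_{\beta_i}(\{x_i/h\}).$$
Note that $p\equiv p'$ implies $[p]=[p']$, and that $[p]=p_0+O_*(h^a)$.

**Lemma A.6.** *Let $a\ge2$.*

1. *If $p\in\mathcal A_d$, then $\Pi[p]-[p]=O_*(h^K)$.*
2. *For admissible vectors $P^0,\dots,P^{K-1}$ with $P^0(x,0)=P^*(x)$,*
$$s\Big(\sum_{m<K}h^m[P^m]\Big)=\sum_{m<K}h^m[e^m]+O_*(h^K).$$
*Here $e^0=s(P^0)$. For $m\ge1$, the series $e^m-\nabla s(P^0)\cdot P^m$ is admissible and depends only on $s,P^0,\dots,P^{m-1}$, continuously in $C^\infty$.*

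*Proof.* See Section B.6.

*Proof (Theorem 4.4).* Let $\mathcal O$ consist of the positive multiples of the smooth functions in the open ball of Lemma A.5. By scaling $z$, it suffices to treat $s$ in that ball. For a family, take $q=\Lambda s^*$ with $\Lambda$ large.

Suppose $k=-1$. For each $x\in\Omega$, restrict $(P^0,Z^0)(x,\cdot)$ to $[-h,h]^n$. After rescaling $t$, this is a $Ch^K$-accurate patch. Its Jacobian in $t$ is close to $2\,\mathrm{Id}$, so its image contains the ball of radius $h$ about $P^*(x)$. Since $P^*(\Omega)\supset\Omega$, we can cover $\Omega$ with $O(h^{-n})$ such patches.

Suppose $k\ge0$. For $m=1,\dots,K-1$ in turn, use Lemma A.5(2) to choose $(P^m,Z^m)\in\mathcal A_d^{n+1}$ with $e^m\equiv Z^m$. Set
$$\Phi=\sum_{m<K}h^m\,\Pi[P^m],\qquad z=\sum_{m<K}h^m\,\Pi[Z^m].$$
Lemma A.6 gives $z-s\circ\Phi=O_*(h^K)$. Also,
$$\Phi=P^*+\sum_{1\le m<K}h^mP^m(\cdot,0)+O_*(h^a).$$
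So $\Phi$ is bounded in $W^{k+1,\infty}$ and tends to $P^*$ in $W^{1,\infty}$. It therefore differs from $2x-\frac12(1,\dots,1)$ by a map with small sup norm and small Lipschitz constant. It is uniformly bi-Lipschitz, maps into $\Omega'$, and covers $\Omega$ by the contraction principle. Now apply (4).

Continuity and uniformity in $u$ follow from Lemmas A.5 and A.6 and compactness. ∎

### A.4 The Logarithmic Barrier (Theorem 4.5 and Corollary 4.6)

*Proof (Theorem 4.5).* Put $m=\binom{K+j}{j}$ and $D=(n+1)(d+1)^j$. The binomial distribution with $K+j$ trials and success probability $1/(d+1)$ has mode $j$. Together with (3), this gives
$$m\ge\frac{(d+1)^j(1+1/d)^K}{K+j+1}>(j+1)D. \tag{8}$$

Fix a ball $\mathcal B$ of harmonic polynomials of degree at most $K$, and let $\epsilon\le1$. Let $\mathcal Z_\epsilon$ consist of the polynomial maps $(\Psi,y):[0,1]^j\to\Omega'\times\mathbb R$ of coordinate degree at most $d$ such that $|y|\le1+\sup_{p\in\mathcal B}\|s+p\|_\infty$ and
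$$\mathcal J:=\det(D\Psi^\top D\Psi)^{1/2}\ge\epsilon^{j/K}\quad\text{at some point }\xi.$$
This set is uniformly bounded in a space of dimension $D$. It therefore contains an $\epsilon$-net, in the sup norm, of size $O(\epsilon^{-D})$.

Call $p\in\mathcal B$ *$\epsilon$-bad* if $|y-(s+p)\circ\Psi|\le\epsilon$ for some member of $\mathcal Z_\epsilon$. By the Lipschitz property, some net element then satisfies
$$|y-(s+p)\circ\Psi|\le C\epsilon. \tag{9}$$

Fix a net element and its point $\xi$. Take orthonormal coordinates $v$ centered at $\Psi(\xi)$ whose first $j$ axes span $E=\operatorname{range}D\Psi(\xi)$. For $\beta\in\mathbb N^j$ with $|\beta|\le K$, the polynomial
$$\theta_\beta=\sum_{l\ge0}\frac{(-1)^l\,v_{j+1}^{2l}}{(2l)!}\,\Delta^lv^\beta$$
is harmonic and homogeneous, and equals $v^\beta$ on $E$. These polynomials form a basis of an $m$-dimensional space $\mathcal H$. The basis is uniformly well conditioned, because the coordinate frames range over a compact set.

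Map $p\in\mathcal H$ to the Taylor coefficients of $p\circ\Psi$ at $\xi$ of order at most $K$. This map is block triangular by degree. Its diagonal blocks are the symmetric powers induced by $D\Psi(\xi):\mathbb R^j\to E$. Its determinant thus has modulus $\mathcal J^w$, where
$$w=\frac1j\sum_{|\beta|\le K}|\beta|=\frac{mK}{j+1}.$$

If two polynomials in one coset of $\mathcal H$ satisfy (9), their difference composed with $\Psi$ is $O(\epsilon)$ on the cube. It has bounded degree, so its Taylor coefficients are $O(\epsilon)$. By Fubini's theorem, the set of $p\in\mathcal B$ satisfying (9) has measure at most
$$C\epsilon^m\mathcal J^{-w}\le C\epsilon^{m/(j+1)}.$$
The $\epsilon$-bad set therefore has outer measure $O(\epsilon^{m/(j+1)-D})$, and the exponent is positive by (8). By the Borel–Cantelli lemma, almost every $p$ is $2^{-i}$-bad for only finitely many $i$.

Suppose $p$ is not $\epsilon$-bad, and let $(\Phi,z)$ be an $\epsilon$-accurate patch for $s+p$. None of its axis-parallel $j$-dimensional slices belongs to $\mathcal Z_\epsilon$. So all $j\times j$ minors of $D\Phi$ have modulus at most $\epsilon^{j/K}$ everywhere. The product of the $j$ largest singular values is then $O(\epsilon^{j/K})$, whence $|\det D\Phi|\le C\epsilon^{n/K}$. Each patch covers volume at most $C\epsilon^{n/K}$.

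This proves the bound for small dyadic $\epsilon$, and monotonicity gives it for all small $\epsilon$. Finally, exhaust the harmonic polynomials by countably many balls. ∎

*Proof (Corollary 4.6).* For large $n$, consider the largest $K$ allowed by Theorem 4.4 with $k=-1$ and the smallest $K$ allowed by Theorem 4.5. Both equal $\log_{1+1/d}n+O(\ln\ln n)$. The first is a lower bound for $K^*$. The second is an upper bound, since an open set containing $s$ contains $s+p$ for all small $p$. ∎

## B Proof of Supporting Lemmas

### B.1 Proof of Lemma A.1

In one variable, choose for each B-spline a cell in its support. Interpolate $F$ there by a polynomial at $d+1$ equally spaced points, including the endpoints, and take that polynomial's coefficient of the B-spline. This defines a local projector with norm bounded independently of $h$. It preserves endpoint values because the knots are clamped. Let $\Pi_i$ act in $x_i$, and put $\Pi=\Pi_1\cdots\Pi_n$.

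On a bounded number of adjacent cells, subtract from $F$ a $(d+1)$-fold integral of its cellwise derivative $\partial_i^{d+1}F$. What remains is a $C^k$ spline in $x_i$. Hence $\|F-\Pi_iF\|_\infty\le Ch^K$, and telescoping gives $\|F-\Pi F\|_\infty\le Ch^K$.

Every derivative of order $nd+1$ contains some $\partial_i^{d+1}$. It annihilates $\Pi F$ on each cell and is $O(h^{K-nd-1})$ on $F$. The intermediate derivatives are bounded by Taylor's formula and equivalence of norms on polynomials, applied on a rescaled cell. ∎

### B.2 Proof of Lemma A.2

Let $\mathcal X$ be the Banach algebra of functions on $\Omega$ with continuous derivatives $\partial^\beta$ for all $\beta\in\{0,\dots,m\}^n$. Define $\mathcal Y_i$ in the same way but with $\beta_i\le m-d$. Let $\mathcal X_i\subset\mathcal X$ consist of the functions vanishing on the $d$ hyperplanes $x_i=l/(d-1)$, $0\le l\le d-1$. Then $\partial_i^d:\mathcal X_i\to\mathcal Y_i$ is an isomorphism. Its inverse integrates $d$ times and subtracts a Lagrange interpolant in $x_i$.

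The terms containing $\partial_i^{d+1}\varphi$ cancel in $F_i$. So $F_i$ is a polynomial in $\partial_i\varphi,\dots,\partial_i^d\varphi$ and in the functions $(\partial^\gamma\sigma)\circ\varphi$ with $|\gamma|\le d+1$. For $M\ge nm+d+3$, the map
$$(\sigma,\phi)\mapsto\big(F_i(\sigma,\mathrm{id}+\phi)\big)_i$$
is thus $C^1$ from a neighborhood of $(|x|^2/2,0)$ in $C^M\times\prod\mathcal X_i$ to $\prod\mathcal Y_i$. For $\sigma=|x|^2/2$,
$$F_i=\frac12\sum_{l=1}^d\binom{d+1}{l}\,\partial_i^l\varphi\cdot\partial_i^{d+1-l}\varphi.$$
Since $d\ge2$, this vanishes at $\phi=0$, with linearization $(d+1)\partial_i^d\phi_i$. The implicit function theorem gives a locally unique solution that is continuous in $\sigma$.

On a facet, the normal component of $\phi$ vanishes, and the other components solve the same problem in dimension $n-1$. If $\sigma$ agrees with an element of $Q_d$ there, zero also solves that problem. After shrinking the neighborhood, local uniqueness gives $\phi=0$ on the facet. ∎

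### B.3 Proof of Lemma A.3

Let $E$ be the set of $y\in[0,1]$ for which there is $b(t)=\sum_{i=1}^db_it^i$ with $\max|b_i|=1$ such that the Taylor coefficients of $f(y+b(t))$ of orders $d+1,\dots,2d$ all vanish. By compactness, $E$ is closed. We claim that it contains no interval.

Suppose it does. The defining condition is semialgebraic in $b$ and the jet $(f'(y),\dots,f^{(2d)}(y))$. A semialgebraic relation has a selection that is $C^1$ on each of finitely many locally closed $C^1$ submanifolds partitioning its domain (van den Dries, 1998, Chapters 6 and 7). The preimage of one of these submanifolds under the jet map contains an interval. On it we obtain a $C^1$ family $X(y,t)=y+b_y(t)$.

Let $Z(y,\cdot)$ be the degree-$d$ Taylor polynomial of $f(X(y,\cdot))$. Differentiating the Taylor coefficients of $Z-f(X)=O(t^{2d+1})$ gives
$$X_tZ_y-X_yZ_t=X_t\big(Z_y-f'(X)X_y\big)-X_y\big(Z_t-f'(X)X_t\big)=O(t^{2d}).$$
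The left side has degree at most $2d-1$ in $t$, so it vanishes. Since $X_y=1$ at $t=0$, the pair $(X,t)$ gives local coordinates, and in them $Z$ is independent of $t$. Hence $Z=f(X)$ locally. This contradicts the hypothesis on $f$ and proves the claim.

The graph contains no segment, so we can choose $J$ disjoint from $E$ with $f''\ne0$ on $J$. For $\tau>0$, write $X=x_0+b(\tau t)$ with $b$ normalized as above. Then
$$f(X)=\sum_{l\le2d}c_l\tau^lt^l+O(\tau^{2d+1}),$$
and $\max_{d<l\le2d}|c_l|$ is bounded below by compactness. Equivalence of norms on polynomials proves the lemma for $\tau\le\tau_0$, where $\tau_0$ is a small constant. For $\tau>\tau_0$, restrict to $[0,\tau_0/\tau]$ and rescale. ∎

### B.4 Proof of Lemma A.4

Fix an active set $I$ of size $j$, and write $\mathcal R=\mathcal R_I$ and $V=V_I$.

*Step 1: a counting inequality.* If $S\subset\{\mu\in\mathbb N^j:|\mu|<K-aj\}$ is downward closed, then
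$$|S|\le\rho^K\sum_{\mu\in S}\prod_i\rho^{-a-\mu_i}\le\rho^K\,\big|S\cap[0,d-a]^j\big|. \tag{10}$$
The first inequality follows from the bound on $|\mu|$. For the second, the weights $\rho^{-a-b}$, $b\ge0$, are at most one and sum to $d-a+1$. The weighted sum of a nonnegative nonincreasing sequence is therefore at most the sum of its first $d-a+1$ terms. Apply this in each coordinate.

*Step 2: one multiplier.* Let $U\subset\mathcal R$ be a subspace of codimension $c$. Choose $g\in\mathcal R$ to maximize the rank $r$ of the map $V\to\mathcal R/U$, $v\mapsto gv$. Let $V_0$ be its kernel.

For every $g'$ we have $g'V_0\subset U+gV$, since otherwise $g+\theta g'$ would have larger rank for small $\theta\ne0$. So the ideal $\mathfrak a$ generated by $V_0$ lies in $U+gV$, and $\dim\mathcal R/\mathfrak a\ge c-r$.

Fix a monomial order. The standard monomials of $\mathcal R/\mathfrak a$ form a basis whose exponent set $S$ is downward closed. Those with exponents in $[0,d-a]^j$ lie in $V$ and are independent modulo $V_0$, so there are at most $r$ of them. By (10), $c-r\le\rho^Kr$. Thus $r\ge c/(2\rho^K)$.

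*Step 3: spanning.* Start with $U=0$, whose codimension is at most $2^K$. Apply Step 2 repeatedly, replacing $U$ by $U+gV$. After $n-j\ge2K\rho^K$ steps, the codimension is at most $2^Ke^{-K}<1$. We obtain $g=(g_\nu)_{\nu\notin I}$ with $\sum_\nu g_\nu V=\mathcal R$.

*Step 4: realization by a patch.* Each $g_\nu-g_\nu(0)$ lies in $\sum_{i\in I}t_i\mathcal R$, and $t_iQ_{d-a}\subset Q_d$. By Step 3, there is a matrix $A(t_I)$ with entries in $Q_d$ and $A(0)=0$ such that $g-g(0)=Ag$ in $\mathcal R$. Let $t'$ denote the variables outside $I$, and set
$$P^*=\big((t_i)_{i\in I},\ (\mathrm{Id}-A)^\top t'\big),\qquad Z^*=g(0)\cdot t'.$$
The components of $(DP^*)^{-\top}\nabla Z^*$ outside $I$ are $(\mathrm{Id}-A)^{-1}g(0)$, which equals $g$ in $\mathcal R$. So (7) holds for this $I$.

Finally, consider the affine space of all pairs in $Q_d^{n+1}$ with $P^*(0)=0$ and $DP^*(0)=\mathrm{Id}$. On it, the Taylor coefficients of $(DP^*)^{-\top}\nabla Z^*$ are polynomial functions. For each active $I$, we have shown that a relevant minor is a nonzero polynomial. Choose a point where none of these finitely many polynomials vanishes. ∎

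### B.5 Proof of Lemma A.5

A series is admissible exactly when $t_i^{a-1}$ divides $\partial_{t_i}\check p$ for every $i$. Equivalently, $t_i^{a-1}$ divides $(\partial_{t_i}-\partial_{x_i})p$. Hence the coefficients $p_\beta$ with $\beta$ free may be chosen arbitrarily, and they determine the rest by
$$p_{\beta+\gamma}=\partial^\gamma p_\beta/\gamma!. \tag{11}$$
Here $\gamma$ has entries below $a$ and support disjoint from that of $\beta$. In particular, $p\equiv0$ if its free coefficients of order below $K$ vanish. Also, $p\in\mathcal A_d$ if its free coefficients vanish outside $[0,d]^n$.

Call $W\in\mathcal A_d^n$ an *$I$-correction* if all its nonzero free coefficients have index support exactly $I$. Such a $W$ is divisible by $\prod_{i\in I}t_i^a$. Adding it to $P$ therefore leaves unchanged each coefficient of $s(P)$ whose support does not contain $I$.

Moreover, $W(x,t_I)$ contains only free coefficients. So the free coefficients of $s(P+W)$ with support $I$ and order below $K$ depend on those of $W$ pointwise in $x$, without derivatives. The linearization at $W=0$ is
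$$W\mapsto\nabla s(P(x,t_I))\cdot W(x,t_I). \tag{12}$$
After division by $\prod_{i\in I}t_i^a$, surjectivity of (12) onto these coefficients is exactly condition (7) for $I$. We use only the unknowns belonging to the fixed minor.

For part 1, start with $P=P^*(x+t)$ and treat the active sets in order of increasing size. At $I$, add an $I$-correction that makes the above coefficients equal to those of $Z^*(x+t)$. This is a finite system at each $x$. When $s=s^*$, it has the solution zero, with invertible Jacobian.

The implicit function theorem, applied uniformly on $\Omega$, gives a unique small solution. It is smooth in $x$ and continuous in the data. It is small in $C^m$ if $s-s^*$ is small in $C^{m+K+1}$ and the coefficients of the earlier corrections are small in $C^m$. Formula (11) costs at most $nd$ derivatives per step. There are finitely many steps, so a finite $M$ keeps all corrections small and all the fixed minors nonzero.

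Later steps do not disturb earlier equations. Call the result $P^0$. Give $Z^0\in\mathcal A_d$ the free coefficients of $Z^*(x+t)$, except for the constant coefficient, which we set to $s(P^*(x))$. Every nonzero free index of order below $K$ has active support. Hence $s(P^0)\equiv Z^0$.

For part 2, let the only nonzero free coefficient of $Y$ be $Y_0=-e_0$. Build $W$ from $I$-corrections in the same order, inverting the linear map (12) with $P=P^0$ at each step. ∎

### B.6 Proof of Lemma A.6

For part 1, the linear substitution $t^\beta\mapsto h^{|\beta|}\prod_iB_{\beta_i}(\{x_i/h\})$ turns $D_i=\partial_{x_i}+\partial_{t_i}$ into the cellwise derivative $\partial_i$. If $p\in\mathcal A_d$, then
$$D_i^{d+1}\check p=(\partial_{t_i}^{d+1}p)(x-t,t)=0.$$
Applying $D_i^{d+1}$ to the truncation of $\check p$ below order $K$ therefore leaves only terms of order at least $K-d-1$. So $\partial_i^{d+1}[p]=O_*(h^{K-d-1})$, and Lemma A.1 applies.

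For part 2, the span of $1,B_a,B_{a+1},\dots$ consists of the polynomials whose derivatives of orders $0,\dots,a-2$ agree at $0$ and $1$. This span is an algebra. Since the Bernoulli polynomials are monic, for $b,b'\in\{0,a,a+1,\dots\}$ the product $B_bB_{b'}$ is $B_{b+b'}$ plus a combination of lower members of this list. Consequently, for admissible $p$ and $p'$,
$$[p][p']=[pp']+\sum_{1\le l<K}h^l\,[E_l(p,p')]+O_*(h^K), \tag{13}$$
where the $E_l$ are continuous bilinear maps, independent of $h$, with admissible values.

Now write
$$\sum_{m<K}h^m[P^m]-P^*=[P^0-P^*(x+t)]+\sum_{1\le m<K}h^m[P^m]=O_*(h).$$
Expand $s$ about $P^*(x)$ to order $K$. Express each smooth coefficient as $c(x)=[c(x+t)]$, multiply out using (13), and collect the explicit powers of $h$.

The terms that use no $E_l$ reproduce the formal Taylor expansion of $s(\sum h^mP^m)$. Up to $\equiv$, they give $s(P^0)$ at power zero. At power $m$, they give $\nabla s(P^0)\cdot P^m$ plus terms in $P^0,\dots,P^{m-1}$. A term that uses both some $E_l$ and some $P^{m'}$ with $m'\ge m$ carries a power of $h$ greater than $m$. This proves the stated form of $e^m$. ∎
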